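\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{S}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\phi}{\varphi}

\title{Stationary Finite-Rank and Binary One-Dependent Processes\\
Are Countable-State Hidden Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a condition on the law of a stationary, mixing, finite-valued process
under which it is the output of a stationary Markov chain with countably many
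hidden states. The condition says that the past--future matrix attached to a
long observed word is, on average over the word, close to rank one. It requires
no positivity or continuity of conditional probabilities. When the distance to
rank one decays exponentially, the hidden chain is geometrically ergodic.

We prove exponential decay in two cases. As a result, every stationary
finite-valued process of finite Hankel rank, including those generated by a
finite-dimensional quantum memory, is a countable-state hidden Markov process
whose return times have exponential tails. So is every stationary one-dependent
process with two values. The latter processes, and the mixing processes of
finite rank, are therefore finitary factors of i.i.d.\ processes with
exponential tails on the coding radius.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many concentration inequalities for dependent sequences are obtained by way of
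a Markov chain. Marton~\cite{marton} and Samson~\cite{samson} treated
contracting chains, and Dedecker and Gou\"ezel~\cite{dg} geometrically ergodic
ones. Kontorovich~\cite{kont} considered hidden Markov processes with a
countable set of hidden states. Let $\bar\eta_{ij}$ be the largest total
variation distance between two conditional laws of $(X_j,X_{j+1},\ldots)$ given
values of $X_1,\ldots,X_i$ that differ only in the last place. He showed that
\[
\bar\eta_{ij}\le\theta_i\theta_{i+1}\cdots\theta_{j-1},
\]
where the $\theta_k$ are the contraction coefficients of the hidden chain.

Such results begin with the hidden chain. We take up the converse question:
given only the law of an observed process, when is there a well-behaved chain
behind it? Let $X=(X_i)_{i\in\Z}$ be stationary with values in a finite set
$\X$, and for a word $w$ of length $n$ put
$\rho(w)=\p\{X_1\cdots X_n=w\}$. A transient hidden chain always exists, since
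the state may record everything emitted so far. We ask for a \emph{stationary}
countable chain, if possible one whose return times have exponential tails.
Mixing assumptions alone do not provide this. Berbee and Bradley~\cite{bb}
constructed a countably valued $\psi^*$-mixing process that is not a function
of any Harris chain.

The oldest approach is algebraic. The \emph{rank} of $X$ is the rank of the
Hankel matrix $(\rho(uv))_{u,v}$. Gilbert~\cite{gilbert} observed that functions
of finite chains have finite rank, and conjectured the converse. The conjecture
is false~\cite{fr,dn}; by Heller's theorem~\cite{heller} one also needs an
invariant polyhedral cone. The larger class of finite-rank processes has since
become a model in its own right~\cite{jaeger}. It contains the outputs of
repeated measurements on a finite-dimensional quantum system~\cite{mw}. Fox and
Rubin~\cite{fr} also studied the splitting of a symbol of finite rank into
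countably many Markovian states (see also~\cite{dharm}). This is the closest
precedent for Theorem~\ref{thm:rank} below, but we know of no bound on return
times in that line of work.

A second approach is regenerative. Lalley~\cite{lalley}, Berbee~\cite{berbee},
and Comets, Fern\'andez and Ferrari~\cite{cff} cut a process into independent
words. They use lower bounds on the law of the next symbol that hold uniformly
in the remote past, together with continuity in the past. Finite rank supplies
neither hypothesis.

The same difficulty arises for \emph{one-dependent} processes, those for which
$(X_i)_{i<0}$ and $(X_i)_{i>0}$ are independent. Even with two values, such a
process need not be a two-block factor of an i.i.d.\ sequence~\cite{agkv}.
Holroyd, Hutchcroft and Levy~\cite{hhl} found countable hidden chains with
exponential return times for particular finitely dependent colorings. For a
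general one-dependent process, Spinka~\cite{spinka} gave a finitary coding whose
radius $R$ satisfies $\p\{R>r\}\le 8/r$.

In this paper we give one criterion that handles both classes. For a word $w$,
define the matrix
\begin{equation}
\label{eq:H}
H_w(u,v)=\frac{\rho(uwv)}{\rho(u)\rho(v)},
\end{equation}
indexed by the words $u,v$ of positive probability, including the empty word.
Let $\kappa(w)$ be its uniform distance from the matrices of rank at most one,
and sum over words of a given length:
\begin{equation}
\label{eq:kappa}
\kappa(w)=\inf_{\alpha,\alpha'}\ \sup_{u,v}
\bigl|H_w(u,v)-\alpha(u)\alpha'(v)\bigr|,
\qquad
\kappa_n=\sum_{|w|=n}\kappa(w).
\end{equation}
Thus $\kappa_n=0$ for a Markov chain of order $n$. In $\bar\eta_{ij}$, the
symbols between past and future are summed out before the dependence is
measured. In $\kappa_n$, the dependence is measured first.

We show that a mixing process with summable $\kappa_n$ has a stationary
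countable hidden chain, which can be taken geometrically ergodic if $\kappa_n$
decays exponentially. We then show that $\kappa_n$ does decay exponentially for
every process of finite rank and for every binary one-dependent process. In
particular, Gilbert's conjecture becomes true when ``finite chain'' is replaced
by ``stationary countable chain with exponential return times''.

\section{Constructing the hidden chain}

\subsection{Definition of the word chain}
\label{sec:def}

Let $F$ be a probability distribution on nonempty words. Let $\tau$ be the
length of a word drawn from $F$, and suppose that $\E\tau<\infty$. The
\textbf{word chain} of $F$ has the countable state space
\[
\hat\X=\{(w,i):F(w)>0,\ 1\le i\le|w|\}.
\]
It moves from $(w,i)$ to $(w,i+1)$ if $i<|w|$, and from $(w,|w|)$ to $(w',1)$
with probability $F(w')$. In state $(w,i)$ it emits the symbol $w_i$.

The chain is irreducible, and its stationary law gives mass $F(w)/\E\tau$ to
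$(w,i)$. It is aperiodic if the possible values of $\tau$ have greatest common
divisor $1$; we then call $F$ \textbf{aperiodic}. We say that $F$
\textbf{generates} $X$ if the output of the stationary word chain has the law of
$X$. In that case $X$ is a hidden Markov process in the sense of~\cite{kont}.

A return time of the word chain is a sum of a geometric number of word lengths.
So if $\tau$ has an exponential tail, then so do the return times. If $F$ is
also aperiodic, the chain is geometrically ergodic~\cite[Chapter~15]{mt}.

\subsection{Statement of results}

Throughout, $X$ is stationary and $\X$ is finite. We use \textbf{mixing} in the
sense of ergodic theory, with no rate:
$\p\{X_1^{|u|}=u,\ X_{n+1}^{n+|v|}=v\}\to\rho(u)\rho(v)$ for all words $u,v$.

\begin{thm}
\label{thm:main}
Let $X$ be mixing, and suppose that $\sum_{n\ge r}\kappa_n<\infty$ for some
$r\ge1$. Then $X$ is generated by an aperiodic $F$ with $\E\tau<\infty$.
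Moreover:
\begin{enumerate}
\item[(i)] if $\sum_{n\ge r}n^q\kappa_n<\infty$ for some $q>0$, then $F$ can be
chosen with $\E\tau^{1+q}<\infty$;
\item[(ii)] if $\kappa_n$ decays exponentially, then $F$ can be chosen so that
$\tau$ has an exponential tail.
\end{enumerate}
\end{thm}

\begin{thm}
\label{thm:rank}
Let $X$ have finite rank $d$. Then $X$ has the law of the output of a stationary
Markov chain on a countable set. The chain has at most $d$ irreducible classes,
and its return times have exponential tails. If $X$ is mixing, it is generated
by an aperiodic $F$ for which $\tau$ has an exponential tail.
\end{thm}

\begin{thm}
\label{thm:binary}
Every stationary one-dependent process with values in $\{0,1\}$ is generated by
an aperiodic $F$ for which $\tau$ has an exponential tail.
\end{thm}

\begin{rem}
Let $(\mathcal{E}_x)_{x\in\X}$ be completely positive maps on the $D\times D$
matrices, whose sum preserves the trace and fixes a density matrix $\sigma$. Then
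$\rho(w)=\operatorname{tr}\mathcal{E}_{w_n}\cdots\mathcal{E}_{w_1}(\sigma)$
defines a stationary process of rank at most $D^2$, so Theorem~\ref{thm:rank}
applies.
\end{rem}

Known theorems on Markov chains now transfer to the observed process.

\begin{cor}
\label{cor}
Let $X$ be mixing with exponentially decaying $\kappa_n$, or mixing and of
finite rank, or binary and one-dependent. Then:
\begin{enumerate}
\item[(a)] there is a constant $c>0$ such that, for every $n$ and every
$f:\X^n\to\mathbb{R}$ that varies by at most $L_i$ in its $i$th argument,
\[
\p\{|f(X_1^n)-\E f(X_1^n)|>t\}\le2\exp\Bigl(-ct^2\big/\textstyle\sum_iL_i^2\Bigr);
\]
\item[(b)] $X$ is a finitary factor of an i.i.d.\ process, with an exponential
tail on the coding radius;
\item[(c)] $X$ is the output of a stationary chain whose state at time $0$ has
finite Shannon entropy.
\end{enumerate}
\end{cor}

\begin{proof}
In each case $X$ is a function of a stationary, irreducible, aperiodic countable
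chain whose return times have exponential tails. Such a chain satisfies (a)
by~\cite{dg} and (b) by~\cite{as}, and both properties pass to functions of the
state. For (c), let $(w,i)$ be the stationary state. The length $|w|$ has finite
mean, hence finite entropy. Given $|w|=n$, the state takes at most $n|\X|^n$
values.
\end{proof}

For one-dependent processes (a) is of course not new. Part (b) improves the tail
$8/r$ of~\cite{spinka} to an exponential one in the binary case.

\subsection{Notational conventions}

We write $X_i^j$ for $X_i\cdots X_j$, and $w^-$ for a nonempty word $w$ with its
last symbol removed. The letter $\rho$ also denotes the law of $X_1^\infty$ on
$\X^\N$. For $h\in L^\infty(\rho)$, we write $\nrm{h}$ for the essential
supremum of $|h|$, and $m(h)=\int h\,d\rho$. Inequalities between functions are
understood almost everywhere. If $\nu$ is a measure on $\X^\N$, then $w\nu$ is
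its image under $\xi\mapsto w\xi$.

For a word $w$, put
\[
g_w(\xi)=\p\{X_{1-|w|}^0=w\mid X_1^\infty=\xi\}
=\lim_{k\to\infty}\frac{\rho(w\xi_1^k)}{\rho(\xi_1^k)},
\qquad
T_wh(\xi)=g_w(\xi)\,h(w\xi).
\]
The operator $T_w$ is positive on $L^\infty(\rho)$, and it commutes with taking
positive parts. We have $T_w1=g_w$ and $T_{uw}=T_wT_u$. For every $n$,
\begin{equation}
\label{eq:read}
h\rho=\sum_{|w|=n}w\bigl((T_wh)\rho\bigr),
\qquad\text{so that}\qquad
m(h)=\sum_{|w|=n}m(T_wh).
\end{equation}

A \textbf{predictive density} is a function $\phi_u=g_u/\rho(u)$ with
$\rho(u)>0$. It is the density of the future given that $u$ has just been seen.
The empty word gives the constant $1$. The function $T_w\phi_u$ is a nonnegative
multiple of a predictive density. It is the almost sure limit of
$H_w(u,\xi_1^k)$, and $H_w(u,v)$ is its average over the cylinder $\{\xi_1^{|v|}=v\}$.

Finally, for a real matrix $H$ with arbitrary index sets, $b(H)$ is the supremum
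of $|H|$, $\kappa(H)$ is defined as in \eqref{eq:kappa}, and $\chi(H)$ is the
supremum of the absolute values of the $2\times2$ minors. We write $b(w)$ for
$b(H_w)$.

\subsection{Proof of main result}

We look for a nonzero measure $\nu\ll\rho$ that solves
$\nu=\sum_wF(w)\,w\nu$. To find $F$, we read the process block by block, and
after each block we subtract a multiple of $\nu$ from the conditional law of the
future. Subtraction of a fixed measure is the splitting idea of Athreya--Ney and
Nummelin (see~\cite{mt}). Here there is no Markov state, so the regularity of the
remainders has to be controlled along with their mass. We do this with
inequalities of Doeblin--Fortet type.

\begin{lem}
\label{lem:matrix}
Let $H$ be a bounded matrix, and write $b,\kappa,\chi$ for
$b(H),\kappa(H),\chi(H)$. Then $\chi\le6b\kappa$ and $\kappa^2\le2\chi$. If
$H\ge0$, there is a row with supremum at least $b/2$ such that every row is
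within $12\kappa$ of $c$ times this row, for some $c\in[0,2]$.
\end{lem}

\begin{proof}
We may assume that $b>0$. Suppose that $G$ has rank at most one and
$|H-G|\le t$. A product of two entries of $G$ differs from the same product for
$H$ by at most $2bt+t^2$. The minors of $G$ vanish, so $\chi\le4bt+2t^2$. Letting
$t\downarrow\kappa\le b$ gives $\chi\le6b\kappa$.

Choose $(u_0,v_0)$ with $|H(u_0,v_0)|\ge b/2$, and put
$c_u=H(u,v_0)/H(u_0,v_0)$. Then $|c_u|\le2$, and
\[
|H(u,v)-c_uH(u_0,v)|\le2\chi/b\le12\kappa .
\]
This proves the last claim. It also gives $\kappa\le2\chi/b$, so
$\kappa^2\le b\kappa\le2\chi$.
\end{proof}

For the rest of this section we assume the hypotheses of Theorem~\ref{thm:main}.

Each row and each column of $H_w$ is bounded, because
$\rho(uwv)\le\min\{\rho(u),\rho(v)\}$. If a nonzero matrix
$\alpha(u)\alpha'(v)$ is at finite distance from $H_w$, then both of its factors
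must therefore be bounded. Hence $b(w)<\infty$ whenever $|w|\ge r$. For
$|z|=|z'|=r$, two applications of the definition of $b$ give
$b(zwz')\le b(z)b(z')\rho(w)$. It follows that
\begin{equation}
\label{eq:B}
1\le B:=\sup_{n\ge r}\sum_{|w|=n}b(w)<\infty,
\qquad\text{and}\qquad
\sum_{|w|=n}\nrm{g_w}\le B\quad\text{for all }n\ge0 .
\end{equation}
The second bound uses $\nrm{g_w}\le b(w)$ when $n\ge r$, and
$g_w=\sum_{|u|=r-n}g_{uw}$ when $n<r$.

For $|w|\ge r$, let $u_w$ index the row of $H_w$ provided by
Lemma~\ref{lem:matrix}, and put $\beta_w=T_w\phi_{u_w}$. Then
$b(w)/2\le\nrm{\beta_w}\le b(w)$, and every predictive density $\phi$ satisfies
\begin{equation}
\label{eq:row}
\nrm{T_w\phi}\le b(w),
\qquad
\nrm{T_w\phi-c\beta_w}\le12\kappa(w)\quad\text{for some }c\in[0,2].
\end{equation}
We measure the regularity of $h\in L^\infty(\rho)$ by the seminorms
\[
e(w,h)=\min_{c\in\mathbb{R}}\nrm{T_wh-c\beta_w},
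\qquad
e_j(h)=\sum_{|w|=j}e(w,h)\qquad(j\ge r).
\]
If $h\ge0$, the minimum is attained at some $c_w(h)\in[0,4\nrm{h}]$. Indeed, a
negative $c$ does no better than $0$, and a minimizer satisfies
$\nrm{c\beta_w}\le2\nrm{T_wh}\le2b(w)\nrm{h}$.

The next lemma describes one round of subtraction.

\begin{lem}
\label{lem:round}
There are a bounded function $h_*\ge0$, constants $p\in(0,1]$, $\ell\ge r$ and
$C$, and numbers $\delta_{k,N}\ge0$ with the following properties. We have
$m(h_*)\ge\frac12$ and $e_j(h_*)\le18\kappa_j$ for $j\ge r$, and
$\delta_{k,N}\to0$ as $N\to\infty$ for each $k$. For $k\ge r$, $N\ge k+\ell$
and bounded $h\ge0$, there are $c_y\ge0$, indexed by the words of length $N$,
such that the functions $h_y=T_yh-c_yh_*$ are nonnegative and
\begin{align}
\sum_ym(h_y)&\le(1-p/4)\,m(h)+Ce_k(h)+\delta_{k,N}\nrm{h},\label{eq:r1}\\
\sum_y\nrm{h_y}&\le C\bigl(m(h)+e_k(h)\bigr),\label{eq:r2}\\
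\sum_ye_j(h_y)&\le e_{j+N}(h)+C\kappa_j\nrm{h}\qquad(j\ge r).\label{eq:r3}
\end{align}
\end{lem}

\begin{proof}
\emph{Choice of $h_*$.} Put $K=2B$ and $\eps=1/(80K^2)$. Choose $\ell\ge r$ with
$12\kappa_\ell\le\eps/2$. Then
\[
\sum_{|w|=\ell}\bigl(b(w)+12K\kappa(w)/\eps\bigr)\le K .
\]
So some word $w_*$ of length $\ell$, with $p=\rho(w_*)>0$, satisfies
$b(w_*)\le Kp$ and $12\kappa(w_*)\le\eps p$. Define
\[
\gamma=\phi_{w_*},\qquad h_*=\bigl(\gamma-\tfrac12\bigr)_+ .
\]
Then $\nrm{\gamma}\le K$ and $m(h_*)\ge\frac12$. Since
$T_wh_*=(T_w\gamma-\frac12T_w1)_+$ and $\beta_w\ge0$, we get
$e(w,h_*)\le18\kappa(w)$ from \eqref{eq:row}.

Write $\beta=\beta_{w_*}/p$, so that $\nrm{\beta}\le K$, and let $\phi$ be any
predictive density. By \eqref{eq:row} there are $c_0,c\in[0,2]$ with
\[
\nrm{\gamma-c_0\beta}\le\eps,\qquad\nrm{T_{w_*}\phi/p-c\beta}\le\eps .
\]
As $m(\gamma)=1$, we have $c_0\ge1/(2K)$. Therefore
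$\nrm{T_{w_*}\phi/p-(c/c_0)\gamma}\le5K\eps$. Integrating shows that $c/c_0$ is
within $5K\eps$ of $m(T_{w_*}\phi)/p$. Hence
\[
\nrm{T_{w_*}\phi-m(T_{w_*}\phi)\gamma}\le5K\eps(1+K)p\le p/8,
\]
and consequently
\begin{equation}
\label{eq:minor}
T_{w_*}\phi\ge\bigl(m(T_{w_*}\phi)-p/4\bigr)\gamma
\qquad\text{on }\{\gamma>\tfrac12\}.
\end{equation}

\emph{Approximation by predictive densities.} Let $n=N-\ell$. Split each word
$x$ of length $n$ as $x'x''$ with $|x'|=k$. Applying $T_{x''}$ to the best
approximation of $T_{x'}h$ gives
\[
T_xh=a_x\phi^x+f_x,
\]
where $a_x\ge0$, $\phi^x$ is a predictive density, and
$\nrm{f_x}\le e(x',h)\nrm{g_{x''}}$. By \eqref{eq:B} and \eqref{eq:read},
\begin{equation}
\label{eq:af}
\sum_x\nrm{f_x}\le Be_k(h),\qquad\sum_xa_x\le m(h)+Be_k(h).
\end{equation}

\emph{The subtraction.} We have $|T_{w_*}f_x|\le p\nrm{f_x}\gamma$. So
\eqref{eq:minor} gives $T_{xw_*}h\ge c_x'\gamma$ on $\{\gamma>\frac12\}$, where
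\[
c_x'=a_x\bigl(m(T_{w_*}\phi^x)-p/4\bigr)-p\nrm{f_x}.
\]
Put $c_y=(c_x')_+$ if $y=xw_*$, and $c_y=0$ if $y$ does not end in $w_*$. Since
$h_*\le\gamma$, and $h_*$ vanishes outside $\{\gamma>\frac12\}$, each $h_y$ is
nonnegative.

For $f\in L^\infty(\rho)$, let
\[
I_n(f)=\sum_{|x|=n}m(T_{xw_*}f)=\int_{\{\xi_{n+1}^{n+\ell}=w_*\}}f\,d\rho .
\]
Then $|I_n(f)|\le p\nrm{f}$, and mixing gives $I_n(f)\to p\,m(f)$. Because
$I_n(h)=\sum_{|w|=k}I_{n-k}(T_wh)$, we have
\[
|I_n(h)-p\,m(h)|\le2p\,e_k(h)+\delta_{k,N}\nrm{h},
\]
where
\[
\delta_{k,N}=4\sum_{|w|=k}\bigl|I_{N-\ell-k}(\beta_w)-p\,m(\beta_w)\bigr| .
\]
This is a finite sum, so it tends to $0$ as $N\to\infty$. Now
$a_x\,m(T_{w_*}\phi^x)\ge m(T_{xw_*}h)-p\nrm{f_x}$. Together with \eqref{eq:af},
this yields
\[
\sum_yc_y\ge I_n(h)-\tfrac p4\,m(h)-\tfrac94\,pB\,e_k(h)
\ge\tfrac{3p}4\,m(h)-5B\,e_k(h)-\delta_{k,N}\nrm{h}.
\]
On the other hand,
\[
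0\le\sum_ym(h_y)=m(h)-m(h_*)\sum_yc_y\le m(h)-\tfrac12\sum_yc_y .
\]
The last two displays prove \eqref{eq:r1}. The second also shows that
$\sum_yc_y\le2\nrm{h}$.

\emph{The remaining bounds.} For $y=xz$ with $|z|=\ell$, we have
\[
\nrm{h_y}\le\nrm{T_zT_xh}\le b(z)\bigl(a_x+\nrm{f_x}\bigr).
\]
Summing, and using \eqref{eq:B} and \eqref{eq:af}, gives \eqref{eq:r2}.

Next let $|w|=j$. The function $T_wT_yh=T_{yw}h$ is within $e(yw,h)$ of
$c_{yw}(h)\beta_{yw}$. Also $\beta_{yw}=T_w(T_y\phi_{u_{yw}})$, and
$T_y\phi_{u_{yw}}$ is a predictive density multiplied by a number in $[0,b(y)]$.
By \eqref{eq:row}, $\beta_{yw}$ is within $12\,b(y)\kappa(w)$ of a multiple of
$\beta_w$. Thus
\[
e(w,T_yh)\le e(yw,h)+48\nrm{h}\,b(y)\kappa(w).
\]
Sum over $w$ and $y$, and add
$\sum_yc_y\,e_j(h_*)\le36\kappa_j\nrm{h}$. This gives \eqref{eq:r3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k\ge r$ and $N\ge k+\ell$, to be chosen below, and write
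$\delta=\delta_{k,N}$. Define remainders $h^x\ge0$ and weights $F(x)\ge0$, for
words whose length is a multiple of $N$, as follows. The remainder of the empty
word is $h_*$. Given $h^x$, apply Lemma~\ref{lem:round} to it, and put
$F(xy)=c_y$ and $h^{xy}=T_yh^x-c_yh_*$. All other words get weight $0$. With
$\nu=h_*\rho$, induction and \eqref{eq:read} give
\begin{equation}
\label{eq:partial}
\nu=\sum_{0<|x|\le tN}F(x)\,x\nu+\sum_{|x|=tN}x(h^x\rho)\qquad(t\ge0).
\end{equation}
Let $M_t$, $S_t$ and $E_t(j)$ be the sums of $m(h^x)$, $\nrm{h^x}$ and
$e_j(h^x)$ over $|x|=tN$, and put $E_t=E_t(k)$. The lemma gives
\begin{align*}
M_{t+1}&\le(1-p/4)M_t+CE_t+\delta S_t,\\
S_{t+1}&\le C(M_t+E_t),\\
E_t&\le18\kappa_{k+tN}+C\sum_{i=0}^{t-1}\kappa_{k+iN}S_{t-1-i}.
\end{align*}
The last line comes from iterating $E_{t+1}(j)\le E_t(j+N)+C\kappa_jS_t$.

Let $\lambda(t)=1$ for the first assertion of the theorem,
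$\lambda(t)=(1+st)^q$ for (i), and $\lambda(t)=e^{st}$ for (ii). Take $s>0$ so
small that $\lambda(1)\le1+p/8$ and
\[
\Lambda_k:=\sum_{n\ge k}\lambda(n)\kappa_n<\infty\qquad(k\ge r).
\]
In each case $\lambda$ is nondecreasing and
$\lambda(t+t')\le\lambda(t)\lambda(t')$. For a finite $T$, put
$\bar M=\sum_{t\le T}\lambda(t)M_t$, and define $\bar S$ and $\bar E$ in the
same way. These sums are finite, and the three inequalities imply
\[
\tfrac p8\bar M\le M_0+2C\bar E+2\delta\bar S,\qquad
\bar S\le S_0+2C(\bar M+\bar E),\qquad
\bar E\le(18+2C\bar S)\Lambda_k .
\]
Hence, provided that $\Lambda_k\le1$,
\[
\bar S\le C'+C'(\Lambda_k+\delta)\bar S,
\]
where $C'$ does not depend on $k$, $N$ or $T$. Choose $k$ large, and then let
$N$ be any sufficiently large integer, so that $C'(\Lambda_k+\delta)\le\frac12$.
Letting $T\to\infty$ and using $M_t\le S_t$, we obtain
\begin{equation}
\label{eq:sum}
\sum_{t\ge0}\lambda(t)M_t\le2C'.
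\end{equation}
We may also arrange that $18C\kappa_k+\delta S_0<pM_0/4$, so that $M_1<M_0$.

By \eqref{eq:sum}, $M_t\to0$. So \eqref{eq:partial} shows that $F$ is a
probability distribution, with
\begin{equation}
\label{eq:fixed}
\nu=\sum_wF(w)\,w\nu
\end{equation}
and $\p\{\tau>tN\}=M_t/M_0$. Thus \eqref{eq:sum} is the required moment bound,
and $\p\{\tau=N\}>0$.

Carry out the construction for two consecutive values of $N$, and replace $F$ by
the average of the two distributions. The measure $\nu$ is the same for both, so
\eqref{eq:fixed} and the moment bound still hold. The new $F$ is aperiodic.

It remains to identify the output. Iterating \eqref{eq:fixed} shows that
$\bar\nu=\nu/m(h_*)$ is the law of an infinite concatenation of independent
words with law $F$. This is the output of the word chain started at the
beginning of a word with law $F$. The chain is irreducible, aperiodic and
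positive recurrent. So for every word $v$, the probability
$\bar\nu\{\xi_{n+1}^{n+|v|}=v\}$ tends to the probability that the stationary
chain emits $v$. Since $\bar\nu$ has a bounded density with respect to $\rho$
and $X$ is mixing, it also tends to $\rho(v)$. Hence $F$ generates $X$.
\end{proof}

\section{Bounding $\kappa_n$ for finite-rank and one-dependent processes}

\subsection{A compactness criterion}

In this subsection we do not assume mixing. We assume instead that, for some
constant $b_1$,
\begin{equation}
\label{eq:b1}
\rho(uxv)\le b_1\,\rho(u)\rho(v)
\qquad\text{for all words $u,v$ and all $x\in\X$.}
\end{equation}
For $\rho(v)>0$, define a function on words by $\omega_v(u)=\rho(uv)/\rho(v)$.
Let $V$ be the linear span of these functions, with the norm
\[
\nrm{\omega}=\sup_{\rho(u)>0,\ x\in\X}\frac{|\omega(ux)|}{\rho(u)} .
\]
This is a norm because the value of $\omega$ at the empty word is
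$\sum_x\omega(x)$, and $\omega$ vanishes on words of probability zero. We have
$\nrm{\omega_v}\le b_1$.

Define $(A_w\omega)(u)=\omega(uw)$. Then $A_{uw}=A_uA_w$ and
$A_w\omega_v=\omega_v(w)\,\omega_{wv}$, read as $0$ if $\rho(wv)=0$. So $A_w$
maps $V$ into itself. For nonempty $w$,
\[
|\omega(uxw)|\le\nrm{\omega}\rho(uxw^-)\le b_1\nrm{\omega}\rho(u)\rho(w^-),
\]
and therefore
\begin{equation}
\label{eq:Anorm}
\nrm{A_w}\le b_1\,\rho(w^-),\qquad\sum_{|w|=n}\nrm{A_w}\le b_1|\X|\quad(n\ge1).
\end{equation}

The next result says that approximate finite rank improves itself to approximate
rank one, at an exponential rate. Combining martingale convergence with the
submultiplicativity of $2\times2$ determinants is a standard device for random
matrix products. We follow its use for quantum trajectories by Benoist, Fraas,
Pautrat and Pellegrini~\cite{bfpp}. No irreducibility or purification hypothesis
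is needed here, because $V$ is built from the observed law itself.

\begin{prop}
\label{prop:compact}
Assume \eqref{eq:b1}. Suppose that for every $\eps>0$ there are $k\ge1$ and
bounded finite-rank operators $G_z$ on $V$, indexed by the words of length $k$,
such that
\begin{equation}
\label{eq:Q}
\sum_{|z|=k}\sqrt{\rho(z^-)\,\nrm{A_z-G_z}}\le\eps .
\end{equation}
Then $\kappa_n$ is finite for $n\ge1$ and decays exponentially.
\end{prop}

\begin{proof}
\emph{A martingale.} Put $Y_n=\omega_{X_1^n}$. For each word $u$, the sequence
$Y_n(u)=\p\{X_{1-|u|}^0=u\mid X_1^n\}$ is a bounded martingale. We claim that
\begin{equation}
\label{eq:cauchy}
\E\nrm{Y_n-Y_{n'}}\to0\qquad\text{as }n,n'\to\infty .
\end{equation}
Take $\eps$, $k$ and $G_z$ as in \eqref{eq:Q}, and let $W$ be the sum of the
ranges of the $G_z$. If $|z|=k$ and $\rho(zw)>0$, then
$\omega_{zw}=\frac{\rho(w)}{\rho(zw)}A_z\omega_w$. Hence
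\[
\dist(\omega_{zw},W)\le b_1\min\Bigl\{1,\frac{\rho(w)}{\rho(zw)}\nrm{A_z-G_z}\Bigr\}.
\]
Bound the minimum by the geometric mean, and apply the Cauchy--Schwarz inequality
to the sum over $w$. For $n\ge k$, this gives
\[
\E\dist(Y_n,W)\le b_1\sum_{z,w}\sqrt{\rho(zw)\rho(w)\nrm{A_z-G_z}}
\le b_1\sum_z\sqrt{\rho(z)\nrm{A_z-G_z}}\le b_1\eps .
\]
Since $W$ has finite dimension, there is a finite set $J$ of pairs $(u,x)$ such
that the seminorm $|\omega|_J=\max_J|\omega(ux)|/\rho(u)$ is at least
$\nrm{\omega}/2$ on $W$. For all $\omega\in V$, it follows that
\[
\nrm{\omega}\le3\dist(\omega,W)+2|\omega|_J .
\]
By martingale convergence, $\E|Y_n-Y_{n'}|_J\to0$. So the upper limit in
\eqref{eq:cauchy} is at most $6b_1\eps$. As $\eps$ was arbitrary, the claim
follows.

\emph{Approximation by rank one.} If $\rho(w)>0$, put
$D_w\omega=A_w\omega-\omega(w)\,\omega_w$. Otherwise $A_w=0$, and we put
$D_w=0$. Then $D_w\omega_v=\frac{\rho(wv)}{\rho(v)}(\omega_{wv}-\omega_w)$, so
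\[
\sum_{|w|=n}\nrm{D_w\omega_v}\le\frac{\E\nrm{Y_{n+|v|}-Y_n}}{\rho(v)}\to0 .
\]
By linearity, $\sum_{|w|=n}\nrm{D_wG}\to0$ for every bounded finite-rank
operator $G$ on $V$. For $|w|=n\ge1$ and $|z|=k$, write
\[
A_{wz}=(A_w-D_w)G_z+D_wG_z+A_w(A_z-G_z).
\]
The first term has rank at most one. By \eqref{eq:Anorm}, the other two together
have norm at most
\begin{equation}
\label{eq:dist1}
\nrm{D_wG_z}+b_1\rho(w^-)\nrm{A_z-G_z}.
\end{equation}

\emph{Determinants.} Regard a bounded operator $A$ on $V$ as the matrix
$(\psi,\omega)\mapsto\psi(A\omega)$, indexed by the unit balls of $V^*$ and $V$.
This defines $\chi(A)$, and $b(A)=\nrm{A}$. We have
\begin{equation}
\label{eq:submult}
\chi(AA')\le\chi(A)\chi(A').
\end{equation}
To see this, consider the minor of $AA'$ at $(\psi,\psi';\omega,\omega')$. It
vanishes unless $A'\omega$ and $A'\omega'$ span a plane. In that case choose an
Auerbach basis $\zeta_1,\zeta_2$ of the plane, meaning that these vectors and
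their coordinate functionals $\zeta_1^*,\zeta_2^*$ all have norm one. Extend the
functionals to $V$ without increasing their norms. The minor is then the product
of the minor of $A$ at $(\psi,\psi';\zeta_1,\zeta_2)$ and the minor of $A'$ at
$(\zeta_1^*,\zeta_2^*;\omega,\omega')$.

By \eqref{eq:submult}, the finite numbers $s_n=\sum_{|w|=n}\sqrt{\chi(A_w)}$
satisfy $s_{n+n'}\le s_ns_{n'}$. By Lemma~\ref{lem:matrix}, \eqref{eq:Anorm}
and \eqref{eq:dist1},
\[
s_{n+k}\le\sqrt6\sum_{w,z}\sqrt{\nrm{A_{wz}}\nrm{D_wG_z}}
+\sqrt6\,b_1\sum_{w,z}\sqrt{\rho(wz^-)\rho(w^-)\nrm{A_z-G_z}} .
\]
The first sum tends to $0$ as $n\to\infty$, by the Cauchy--Schwarz inequality
and \eqref{eq:Anorm}. In the second,
$\sum_w\sqrt{\rho(wz^-)\rho(w^-)}\le\sqrt{|\X|\rho(z^-)}$. Therefore
\[
\limsup_{n\to\infty}s_{n+k}\le b_1\sqrt{6|\X|}\,\eps .
\]
Taking $\eps$ small, we find that some $s_n$ is less than $1$. By
submultiplicativity, $s_n$ decays exponentially.

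Finally, for $x\in\X$ we have $H_{xw}(u,v)=\psi_u(A_w\omega_v)$, where the
functional $\psi_u(\omega)=\omega(ux)/\rho(u)$ has norm at most one. So
$\chi(H_{xw})\le b_1^2\,\chi(A_w)$. Lemma~\ref{lem:matrix} now gives
$\kappa_{n+1}\le\sqrt2\,b_1|\X|\,s_n$.
\end{proof}

\subsection{Processes of finite rank}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Choose words $u_1,\ldots,u_d$ and $v_1,\ldots,v_d$ for which the matrix
$(\rho(u_iv_j))$ is invertible, and let $Q$ be its inverse. Since the Hankel
matrix has rank $d$,
\[
\rho(uv)=\sum_{i,j}\rho(uv_j)\,Q_{ji}\,\rho(u_iv)
\le\Bigl(\sum_{i,j}|Q_{ji}|\Bigr)\rho(u)\rho(v).
\]
This implies \eqref{eq:b1}. The space $V$ has dimension $d$, so \eqref{eq:Q}
holds with $G_z=A_z$. By Proposition~\ref{prop:compact}, $\kappa_n$ decays
exponentially. If $X$ is mixing, Theorem~\ref{thm:main}(ii) finishes the proof.

For the general case, let $V'$ be the $d$-dimensional span of the rows
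$v\mapsto\rho(uv)$. It is closed under pointwise limits. So for every event
$\Omega$ determined by $(X_i)_{i\le0}$, the function
\[
\nu_\Omega(v)=\p\bigl(\Omega\cap\{X_1^{|v|}=v\}\bigr)
\]
belongs to $V'$. The past and future tail $\sigma$-fields of a stationary
finite-valued process agree up to null sets~\cite{rs}. Hence disjoint tail events
of positive probability give mutually singular measures $\nu_\Omega$, and these
are linearly independent. The tail $\sigma$-field therefore consists of at most
$d$ atoms $\Omega_i$. The shift permutes the atoms, so some power $L$ of the shift fixes
each of them.

Under $\p(\cdot\mid\Omega_i)$, the process of blocks
$(X_{jL+1}^{jL+L})_{j\in\Z}$ is stationary. Its tail is trivial, so it is mixing.
It has rank at most $d$, because $v\mapsto\nu_{\Omega_i}(uv)$ lies in $V'$ for
every $u$. By the case already proved, it is generated by some $F_i$ over the
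alphabet $\X^L$, whose word length has an exponential tail.

Regard $F_i$ as a distribution on words over $\X$. The output of its stationary
word chain is then the average of the $L$ shifts of $\p(\cdot\mid\Omega_i)$.
Since $\p=\sum_i\p(\Omega_i)\,\p(\cdot\mid\Omega_i)$ is shift invariant, $\p$ is
the mixture of these averages with weights $\p(\Omega_i)$. The disjoint union of
the word chains, with the same weights, is the required chain.
\end{proof}

\subsection{Binary one-dependent processes}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
A one-dependent process is mixing. A sequence of fair coin tosses has rank one
and is covered by Theorem~\ref{thm:rank}, so we exclude it. One-dependence says
that
\[
\rho(u0v)+\rho(u1v)=\rho(u)\rho(v).
\]
Hence \eqref{eq:b1} holds with $b_1=1$. It also follows that $\Pi=A_0+A_1$ has
rank one, since it sends every $\omega_v$ to the function $u\mapsto\rho(u)$.

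Put $U=A_1-A_0$, so that $A_0=(\Pi-U)/2$ and $A_1=(\Pi+U)/2$. Expanding the
product $A_z$ for $|z|=k$ gives
\[
A_z=\pm2^{-k}U^k+G_z .
\]
Every term of $G_z$ contains a factor $\Pi$, so $G_z$ has finite rank. By
\eqref{eq:Anorm}, $\nrm{U^k}\le\sum_{|z|=k}\nrm{A_z}\le2$. The left side of
\eqref{eq:Q} is therefore at most
\[
\sum_{|z|=k}\sqrt{\rho(z^-)\,2^{1-k}}
=2\sum_{|w|=k-1}\sqrt{\rho(w)\,2^{-(k-1)}} .
\]
The last sum is the Hellinger affinity between $X_1^{k-1}$ and $k-1$ fair coin
tosses. Distinct ergodic stationary measures are mutually singular, so this
affinity tends to $0$. Proposition~\ref{prop:compact} and
Theorem~\ref{thm:main}(ii) complete the proof.
\end{proof}

\section{Discussion}

The truncation in $h_*=(\gamma-\frac12)_+$ is what allows us to dispense with
positivity. After the word $w_*$, the conditional densities of the future are
uniformly close to multiples of $\gamma$. They may vanish in different places,
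however, so none of them need dominate another. They do have a common lower
bound where $\gamma$ is large. The price is that $h_*$ lies outside the linear
span of the predictive densities in general, and the construction produces
infinitely many hidden states. In Theorem~\ref{thm:rank} this cannot be avoided,
by the counterexamples to Gilbert's conjecture~\cite{fr,dn}.

The hypothesis of Theorem~\ref{thm:main} is sufficient but not necessary.
Consider the indicator process of a stationary renewal process whose gaps take
the values $4^j$, $j\ge0$, with probabilities $f_j$ proportional to $2^{-4^j}$.
It is generated by an aperiodic $F$ with an exponential tail. Fix $n$, let $j$ be
large, and take $a,a'\ge4^{j-1}$ with $a+n+a'+1=4^j$. Then
$H_{0^n}(10^a,0^{a'}1)\ge1/(4f_j)$. So $H_{0^n}$ is unbounded, and
$\kappa_n=\infty$ for every $n$.

Nor does the theorem supersede the earlier regenerative constructions. For a
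strictly positive kernel whose logarithm has summable variations $\mathrm{var}_j$,
the direct estimate is $\kappa_n=O(\sum_{j\ge n}\mathrm{var}_j)$. This recovers a
regenerative representation for H\"older kernels, as in~\cite{lalley}. For
polynomial decay it requires one more moment of the variations than~\cite{berbee,cff}.
What Theorem~\ref{thm:main} adds is that zeros and discontinuities are allowed,
because $\kappa_n$ averages over the observed word.

Finally, the chains that we construct in the exponential case are geometrically
ergodic when $X$ is mixing, but we do not show that they can be made contracting
in the sense of~\cite{kont}. The constants depend on the process and not only on
its rank. In Theorem~\ref{thm:binary}, the restriction to two symbols is used to
make all the $A_x$ multiples of a single operator, up to finite rank. We make no
claim about one-dependent processes on larger alphabets, other than those that
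satisfy Theorem~\ref{thm:main} or Proposition~\ref{prop:compact}.

\end{document}
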